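# A classification of the convex losses that make linear classifiers immune to feature noise

Claude

*Autonomous unpublished manuscript*

**Abstract**
The pinball loss and the asymmetric squared loss are used in support vector machines because they are believed to be insensitive to feature noise. We determine which losses have this property in an exact sense. We consider ridge-penalized linear classifiers, risks averaged over the noise, and calibrated convex margin losses of size $e^{o(m^2)}$. For Gaussian noise, training on noisy features always gives the classifier obtained from clean features with another ridge weight if and only if the loss is of one of four types: linear, squared, exponential (one- or two-sided), or a Gaussian average of an asymmetric power loss with its corner at margin zero. For i.i.d. noise with a symmetric, sub-Gaussian but non-Gaussian density, and with one ridge weight allowed per feature, exactly the first three types remain. Every other loss fails completely on some distribution in three dimensions. There, all classifiers trained on clean data have error at most $\varepsilon$ on clean test points, while those trained on noisy data, with any ridge weight below a prescribed bound, have error at least $1-\varepsilon$. The asymmetric squared loss is not on the list. However, the errors that Gaussian noise adds to a retuned clean classifier are, for this loss, concentrated near the decision boundary. The hinge and pinball losses have no such protection.

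**Keywords** Support vector machine · Feature noise · Asymmetric squared loss · Regularization · Heat equation

**Mathematics Subject Classification** 62H30 · 68T05 · 90C25

## 1 Introduction

The features given to a support vector machine (SVM) are usually measured with error, and many losses have been designed to reduce the effect of this error. Huang et al. (2014a, b) replaced the hinge loss by the pinball loss and by the asymmetric squared loss. Pei et al. (2021) combined the latter with manifold regularization (Belkin et al. 2006), and tested the resulting asy-LapSVM on features corrupted by Gaussian noise. New asymmetric losses continue to appear with the same aim (Du and Yang 2026; Qi et al. 2026). Their insensitivity is supported by experiments and by the observation that many samples enter the optimality condition. Neither identifies the losses for which the noise leaves the learned classifier intact.

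On the one hand, noise is known to resemble regularization. Bishop (1995) established this to leading order for small noise, and it is exact for linear least squares. Van der Maaten et al. (2013) computed the noisy risk in closed form for several losses, including the squared and exponential ones. Wager et al. (2013) approximated the effect of noise in generalized linear models by a data-dependent penalty. Xu et al. (2009) obtained an exact equivalence for the hinge loss, but for adversarial perturbations. Beck et al. (2026) found an invariance to the noise scale in a Gaussian data model. These works treat particular losses, approximations or data models.

On the other hand, the corresponding question for label noise has sharp answers. Random label flips defeat all convex potential losses (Long and Servedio 2010), whereas the linear loss is unaffected by them (van Rooyen et al. 2015).

In this paper we give a sharp answer for feature noise. A loss is called *immune* if, for every data distribution, the classifier trained on noisy features is also produced by training on clean features with suitably changed ridge weights. Throughout, classifiers are linear, risks are averaged over the noise, and losses are convex, calibrated and of size $e^{o(m^2)}$. The contributions are as follows:

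- We find all immune losses (Corollary 1). For Gaussian noise they are the solutions of $\ell'''+\eta m\ell''=\kappa\ell'$. Besides the linear, squared and exponential types, they include a two-parameter family of smoothed asymmetric powers. This family is lost for every non-Gaussian i.i.d. noise with a symmetric sub-Gaussian density.
- We prove that there is no middle ground in the worst case (Theorem 2). For any other loss, noise in the training features can move the clean test error from almost 0 to almost 1. This covers the hinge, pinball, logistic, squared hinge and asymmetric squared losses.
- We separate the losses considered by Pei et al. (2021) under Gaussian noise (Theorems 3 and 4). With the asymmetric squared loss, the new errors are concentrated within a few noise standard deviations of the boundary. With the hinge or pinball loss, the reversal can occur even on noisy test points.

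Some ingredients are classical. Similarity solutions of the heat equation are described by Bluman and Cole (1969). The stability of the probit link under normal errors is familiar in measurement error models (Carroll et al. 2006), and convolution smoothing of the pinball loss is used in quantile regression (Fernandes et al. 2021). Steering a convex learner by rare distant points follows the idea of Long and Servedio (2010). To our knowledge, the classification and the accompanying dichotomy are new.

Section 2 describes the setting. Section 3 proves the classification. Section 4 compares the commonly used losses, and Sect. 5 concludes.

## 2 Background

### 2.1 Convex margin losses

Write $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$. Let $Z$ be a standard normal variable with density $\varphi$ and distribution function $\Phi$. All losses $\ell:\mathbb R\to\mathbb R$ in this paper satisfy three conditions:

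1. $\ell$ is convex.
2. $\ell$ is differentiable at $0$ with $\ell'(0)<0$. For convex losses this is classification calibration (Bartlett et al. 2006).
3. For every $\delta>0$ there is $C_\delta$ with $|\ell(m)|\le C_\delta e^{\delta m^2}$. This keeps the noisy risks finite.

Put $g=-\ell'$, using the right derivative at corners. Then $g$ is nonincreasing, continuous at $0$, positive at $0$, and obeys the same kind of growth bound. For $t\ge0$ let

$$\ell_t(m)=\mathbb E\,\ell(m+\sqrt t Z),\qquad g_t(m)=\mathbb E\,g(m+\sqrt t Z).$$

For $t>0$ these functions are smooth and satisfy the heat equation $\partial_t=\frac12\partial_m^2$.

The pinball and asymmetric squared losses are

$$\ell_{\rm pin}(m)=(1-m)_++\theta(1-m)_-,\qquad \theta\ge0,\tag{1}$$

$$\ell_{\rm asy}(m)=u(1-m)_+^2+(1-u)(1-m)_-^2,\qquad \tfrac12<u\le1.\tag{2}$$

The cases $\theta=0$ and $u=1$ are the hinge and squared hinge losses.

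Replacing $\ell(m)$ by $c_1\ell(c_2m)+c_3$ with $c_1,c_2>0$ only rescales the weight vector and the penalty, so we identify such losses. The following four types will be central:

- **(A)** $\ell(m)=-m$.
- **(B)** $\ell(m)=(1-m)^2$.
- **(C)** $\ell(m)=e^{-m}+\theta e^{m}$, with $0\le\theta<1$.
- **(D)** $\ell(m)=\mathbb E\big[(m+Z)_-^q+\theta(m+Z)_+^q\big]$, with $q>1$ and $0\le\theta<1$, or with $q=1$ and $-1<\theta<1$.

### 2.2 Regularized linear classification with noisy features

Let $(X,Y)\in\mathbb R^d\times\{-1,1\}$ have a distribution $P$ with bounded support, and put $V=YX$. The noisy feature vector is $X+\nu$, where $\nu$ is symmetric and independent of $(X,Y)$. Since $Y\nu$ has the law of $\nu$ and is independent of $V$, the clean and noisy risks are

$$R(w)=\mathbb E\,\ell(w\cdot V),\qquad \tilde R(w)=\mathbb E\,\ell\big(w\cdot(V+\nu)\big).$$

For a positive definite matrix $M$, define

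$$w_M=\arg\min_w\ R(w)+\tfrac12w^TMw,\qquad \tilde w_M=\arg\min_w\ \tilde R(w)+\tfrac12w^TMw.\tag{3}$$

The clean and noisy test errors are

$$\operatorname{err}(w)=\Pr(w\cdot V\le0),\qquad \widetilde{\operatorname{err}}(w)=\Pr\big(w\cdot(V+\nu)\le0\big).$$

The linear asy-LapSVM has the form (3). There $P$ is the empirical distribution of the labeled samples, and a constant feature represents the bias. The matrix $M$ is a positive combination of $I$ and $D^TLD$, where $D$ is the data matrix and $L$ the graph Laplacian.

We use two noise models. *Gaussian noise* is $\nu\sim N(0,\Sigma)$, where $\Sigma$ may be singular, so that the constant feature can be noise-free. *White noise* of level $\sigma>0$ is $\nu=\sigma(\zeta_1,\dots,\zeta_d)$, where the $\zeta_i$ are independent copies of a variable $\zeta$. We assume that $\zeta$ has a symmetric density, has variance one, and satisfies $\mathbb Ee^{\delta\zeta^2}<\infty$ for some $\delta>0$.

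**Definition 1** The loss $\ell$ is *immune* to $\zeta$ if, for all $d$, $P$, $\sigma>0$ and $\lambda>0$, the vector $\tilde w_{\lambda I}$ is a positive multiple of $w_M$ for some positive diagonal matrix $M$.

This requirement is deliberately weak, since $M$ may depend on $P$. The immune losses will turn out to satisfy much more.

## 3 Losses that are immune to feature noise

We first show that the four types turn noise into a penalty. We then characterize them by a differential equation, and use it to construct a counterexample for every other loss.

### 3.1 Noise as a penalty

For Gaussian noise, $\tilde R(w)=\mathbb E\,\ell_t(w\cdot V)$ with $t=w^T\Sigma w$. By the heat equation, the optimality condition for $\tilde w=\tilde w_M$ is

$$\mathbb E\big[g_t(\tilde w\cdot V)V\big]=(M+\rho\Sigma)\tilde w,\qquad t=\tilde w^T\Sigma\tilde w,\qquad \rho=\mathbb E\,\ell_t''(\tilde w\cdot V)\ge0.\tag{4}$$

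This holds whenever $t>0$. If $t=0$ and $\ell$ is differentiable, it holds with $\rho=0$. Thus the noise adds a quadratic penalty and replaces $g$ by $g_t$.

For the four types, direct computation gives

$$\ell_t=\ell,\qquad \ell_t=\ell+t,\qquad \ell_t=e^{t/2}\ell,\qquad \ell_t(m)=(1+t)^{q/2}\,\ell\Big(\frac m{\sqrt{1+t}}\Big),\tag{5}$$

respectively. The last formula uses the homogeneity of $x_-^q+\theta x_+^q$. In every case

$$g_t(m)=c(t)\,g\big(a(t)m\big),\tag{6}$$

where $a=c=1$ for (A) and (B), $a=1$ and $c=e^{t/2}$ for (C), and $a=(1+t)^{-1/2}$ and $c=(1+t)^{(q-1)/2}$ for (D).

**Theorem 1** *(i) Let $\ell$ be one of (A)–(D) and let the noise be Gaussian. For every $P$ and $M$, with $t$ and $\rho$ as in (4),*

$$a(t)\,\tilde w_M=w_{M'},\qquad M'=\frac{M+\rho\Sigma}{a(t)c(t)}.$$

*In particular, if $M=\lambda I$ and $\Sigma=\sigma^2I$, the noise only changes the ridge weight.*

*(ii) Let $\ell$ be one of (A)–(C), let the noise be white, and put $\Omega(w)=\log\mathbb Ee^{w\cdot\nu}$. Then $\tilde w_{\lambda I}$ minimizes $R(w)+\frac{\lambda'}2\|w\|^2+\rho'\Omega(w)$ for some $\lambda'>0$ and $\rho'\ge0$. It equals $w_M$ for some positive diagonal $M$.*

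*Proof* (i) Put $w'=a(t)\tilde w_M$. By (4) and (6), $\mathbb E[g(w'\cdot V)V]=M'w'$. This is the optimality condition for $w_{M'}$.

(ii) For (A) we have $\tilde R=R$, and for (B) we have $\tilde R=R+\sigma^2\|w\|^2$. For (C), the symmetry of $\nu$ gives $\tilde R=e^\Omega R$. Hence, at $\tilde w=\tilde w_{\lambda I}$,

$$\nabla R+R\,\nabla\Omega+\lambda e^{-\Omega}\tilde w=0.$$

Since $\Omega$ is convex, the first claim holds with $\rho'=R(\tilde w)$ and $\lambda'=\lambda e^{-\Omega(\tilde w)}$. Moreover, $\Omega$ is a sum of smooth even convex functions of the coordinates. So $\partial_i\Omega(\tilde w)$ is a nonnegative multiple of $\tilde w_i$, which gives the second claim. □

Part (i) also covers noise in the manifold term when the graph is held fixed. Indeed, adding independent $N(0,\Sigma)$ vectors to the rows of $D$ changes the expectation of $D^TLD$ by $\operatorname{tr}(L)\Sigma$.

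### 3.2 A differential equation for the four types

Derivatives of $g$ are now understood as distributions, and $\langle\cdot,\cdot\rangle$ denotes the pairing with test functions.

**Lemma 1** *The loss $\ell$ is of one of the types (A)–(D) if and only if there are real constants $\eta,\kappa$ with*

$$g''+\eta\,mg'=\kappa g.\tag{7}$$

*Proof* For the four types, (7) follows by differentiating (6) at $t=0$.

Conversely, assume (7). A distributional solution of this equation is smooth. If $g$ is constant we have type (A), so suppose that it is not.

Convolve (7) with the $N(0,t)$ density, which the growth bound permits. The convolution of $mg'$ is $mg_t'+tg_t''$, so

$$(1+\eta t)g_t''+\eta\,mg_t'=\kappa g_t\qquad(t>0).$$

Let $A(t)=g_t(0)$ and $B(t)=g_t'(0)$. Evaluating this identity and its derivative at $m=0$ gives

$$2(1+\eta t)A'=\kappa A,\qquad 2(1+\eta t)B'=(\kappa-\eta)B.\tag{8}$$

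Also, the function

$$-\sqrt{2\pi t}\,B(t)=\int e^{-m^2/(2t)}\ell''(m)\,dm$$

is positive and nondecreasing in $t$.

Suppose $\eta<0$ and put $t_0=-1/\eta$. The second equation in (8) at $t_0$ forces $\kappa=\eta$. The first then gives $A(t)=g(0)\sqrt{1+\eta t}$ on $(0,t_0)$, which contradicts the smoothness of $A$ at $t_0$. Hence $\eta\ge0$. Next, by (8),

$$\frac d{dt}\log\big(-\sqrt t\,B(t)\big)=\frac{1+\kappa t}{2t(1+\eta t)}.$$

This is nonnegative for all $t>0$, so $\kappa\ge0$. Three cases remain.

If $\eta=\kappa=0$, then $g$ is affine and decreasing with $g(0)>0$, which is type (B).

If $\eta=0<\kappa$, rescale $m$ so that $\kappa=1$. Then $g=\alpha e^{-m}-\beta e^m$. Monotonicity gives $\alpha,\beta\ge0$, and $g(0)>0$ gives $\alpha>\beta$. This is type (C).

If $\eta>0$, rescale so that $\eta=1$. Let $\Psi_\pm(m)=\mathbb E(m+Z)_\pm^\kappa$, where $x_\pm^0$ means the indicator of $\pm x>0$. The functions $h=m_\pm^\kappa$ satisfy $mh'=\kappa h$. Convolving with $\varphi$ shows that $\Psi_+$ and $\Psi_-$ solve (7). They are linearly independent, so $g=\alpha\Psi_--\beta\Psi_+$, and $g(0)>0$ gives $\alpha>\beta$. If $\kappa>0$, monotonicity and the behavior at $\pm\infty$ give $\beta\ge0$. If $\kappa=0$, then $g=\alpha-(\alpha+\beta)\Phi$, so $\alpha+\beta>0$. In both cases $\alpha>0$, and integration gives type (D) with $q=\kappa+1$ and $\theta=\beta/\alpha$. □

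### 3.3 Failure of every other loss

Say that $\ell$ is *listed* for $\zeta$ if it is of type (A), (B) or (C), or if it is of type (D) and $\zeta$ is Gaussian. For an unlisted loss we construct a feature that looks useless at the clean optimum, but looks negatively correlated with the label once the margins are perturbed by noise.

For $\psi\in C_c^\infty(\mathbb R)$ put

$$\Gamma_\psi(s,y)=\int g(sm+y)\psi(m)\,dm.$$

For $s>0$ this equals $s^{-1}\int g(v)\psi((v-y)/s)\,dv$, so it is smooth even if $\ell$ is not. For $s\in[\frac12,2]$, each of its derivatives is $O(e^{\delta y^2})$ for every $\delta>0$. Furthermore,

$$\partial_s\Gamma_\psi(1,0)=\langle mg',\psi\rangle,\qquad \partial_y^k\Gamma_\psi(1,0)=\langle g^{(k)},\psi\rangle.\tag{9}$$

Given test functions $\mu$ and $\chi$, define

$$G(s,\tau)=\mathbb E\,\Gamma_{m\mu}(s,\tau\zeta),\qquad H(s,\tau)=\mathbb E\,\Gamma_\chi(s,\tau\zeta).$$

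Both are smooth near $(1,0)$.

**Lemma 2** *Suppose that $\ell$ is not listed for $\zeta$. There are an integer $j\ge1$, a function $\chi\in C_c^\infty$, and a probability density $\mu\in C_c^\infty$ that is positive on the support of $\chi$, such that*

$$G(1,0)=H(1,0)=0,\qquad \partial_sG(1,0)<0.$$

*Moreover, the local solution $s(\tau)$ of $G(s,\tau)=0$ with $s(0)=1$ satisfies*

$$H(s(\tau),\tau)=-\tau^{2j}+o(\tau^{2j})\qquad(\tau\to0).\tag{10}$$

*Proof* We first choose $j$ so that

$$g^{(2j)}\notin\operatorname{span}\{g,mg'\}.\tag{11}$$

*Case 1: $\ell$ is of none of the four types.* Take $j=1$, so that (11) is Lemma 1. Put $b=1$ and $a_\tau=c_\tau=1$.

*Case 2: $\ell$ is of type (D) and $\zeta$ is not Gaussian.* The normal law is determined by its moments. So there is a least $j$ with $b=\mathbb E\zeta^{2j}-\mathbb EZ^{2j}\ne0$, and $j\ge2$. Put $a_\tau=a(\tau^2)$ and $c_\tau=c(\tau^2)$, as in (6).

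To check (11) in this case, note that by (7) the span equals $\operatorname{span}\{g,g''\}$. If (11) failed, the tempered distribution $g$ would solve a nontrivial differential equation with constant coefficients, and its Fourier transform would have finite support. Now $g=h*\varphi$ with $h=q(m_-^{q-1}-\theta m_+^{q-1})$, and the Fourier transform of $\varphi$ has no zeros. So the Fourier transform of $h$ would also have finite support, and $h$ would be analytic. This is false at $m=0$ because $|\theta|<1$.

In both cases, (11) and linear algebra provide a test function $\chi$ with

$$\langle g,\chi\rangle=\langle mg',\chi\rangle=0,\qquad b\,\langle g^{(2j)},\chi\rangle=-(2j)!.\tag{12}$$

Next we choose $\mu$. The loss is not affine and has no corner at $0$, so the measure $\ell''$ has mass away from $0$. Start with a nonnegative test function that is positive on an interval containing the support of $\chi$ and some of this mass. The function $mg(m)$ is positive just to the right of $0$ and negative just to the left. Adding a bump on one side, and normalizing, we obtain a density $\mu$ with $\int mg\mu\,dm=0$. Thus $G(1,0)=0$, and by (9),

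$$\partial_sG(1,0)=-\int m^2\mu\,d\ell'<0.$$

Finally, Taylor's formula in $y$ gives, uniformly for $s$ near $1$,

$$\mathbb E\,\Gamma_\psi(s,\tau\zeta)=c_\tau\Gamma_\psi(a_\tau s,0)+\frac{b\,\tau^{2j}}{(2j)!}\,\partial_y^{2j}\Gamma_\psi(s,0)+O(|\tau|^{2j+1}).\tag{13}$$

In Case 1 this is the second-order expansion. In Case 2 we compare $\zeta$ with $Z$ and use (6).

Taking $\psi=m\mu$ in (13) shows that $a_\tau s(\tau)=1+O(\tau^{2j})$. Now take $\psi=\chi$. By (9) and (12), $\Gamma_\chi(\cdot,0)$ and its first derivative vanish at $1$. So at $s=s(\tau)$ the first term of (13) is $O(\tau^{4j})$, and the second is $-\tau^{2j}+o(\tau^{2j})$. □

**Theorem 2** *Suppose that $\ell$ is not listed for $\zeta$. For all $\sigma>0$, $\Lambda>0$ and $\varepsilon\in(0,1)$, there is a distribution $P$ with bounded support in $\mathbb R^3\times\{-1,1\}$ such that, under white noise of level $\sigma$,*

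$$\operatorname{err}(w_M)\le\varepsilon\quad\text{for every positive diagonal }M,$$

$$\operatorname{err}(\tilde w_{\lambda I})\ge1-\varepsilon\quad\text{for every }\lambda\in(0,\Lambda].$$

*Proof* Take $j,\chi,\mu$ from Lemma 2, and let $f(s)=\int\ell(sm)\mu(m)\,dm$. This function is convex, and $f'(s)=-G(s,0)$. Hence $s=1$ is its unique minimizer, and $G(s,0)\ge c_0(1-s)$ on $[0,1]$ for some $c_0>0$. The function $H(\cdot,0)$ is bounded on $[0,1]$, vanishes at $1$ and is differentiable there. Therefore we can fix $K>0$ with

$$H(s,0)+KG(s,0)\ge0\qquad(0\le s\le1).\tag{14}$$

*The distribution.* Let $z$ be large, let $S=z^{2j+1}$, and let $\xi$ have density $\mu$. Define

$$V=\begin{cases}\big(S\xi,\ \chi(\xi)/\mu(\xi)+K\xi,\ 0\big)&\text{with probability }\varepsilon/2,\\ (0,\ 0,\ z\xi)&\text{with probability }\varepsilon/2,\\ (0,\ 1/S,\ 0)&\text{with probability }1-\varepsilon.\end{cases}$$

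Let $Y$ be an independent uniform sign and put $X=YV$. The support is bounded. If $w_2>0$ then $\operatorname{err}(w)\le\varepsilon$, and if $w_2<0$ then $\operatorname{err}(w)\ge1-\varepsilon$. It remains to determine the sign of $w_2$.

Let $J$ be either objective in (3), with minimizer $w^*$. Let $w^\circ=(s_1/S,\,0,\,s_3/z)$ minimize $J$ on the plane $w_2=0$. Suppose that $J$ is differentiable at $w^\circ$ and $\partial_2J(w^\circ)\ne0$. Then $\nabla J(w^\circ)$ is parallel to the second axis, and convexity gives

$$w_2^*\,\partial_2J(w^\circ)\le J(w^*)-J(w^\circ)<0.\tag{15}$$

*Clean training.* On the plane, the objective separates, and $s_1$ minimizes $\frac\varepsilon2f(s)+M_{11}s^2/(2S^2)$. Hence $s_1\in[0,1]$. In each of the three groups the margin $w^\circ\cdot V$ is either identically zero or has a density, so $J$ is differentiable at $w^\circ$. By (14),

$$-\partial_2J(w^\circ)=\frac\varepsilon2\big[H(s_1,0)+KG(s_1,0)\big]+\frac{1-\varepsilon}S\,g(0)>0.$$

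By (15), $w_2^*>0$ for every positive diagonal $M$.

*Noisy training.* All estimates below are for $z\to\infty$ and are uniform in $\lambda\in(0,\Lambda]$. On the plane, the noise in the margin is

$$y=\tau\zeta_3+\frac{\sigma s_1}S\zeta_1,\qquad \tau=\frac{\sigma s_3}z.$$

As a function of $(s_1,s_3)$, the objective is convex and converges locally uniformly to

$$\frac\varepsilon2\big[f(s_1)+f(s_3)\big]+(1-\varepsilon)\ell(0).$$

Hence $(s_1,s_3)\to(1,1)$. It follows that $\tau\sim\sigma/z$ and $1/S=o(\tau^{2j})$.

Since $y$ has a density, $J$ is differentiable at $w^\circ$. The equation $\partial_1J(w^\circ)=0$ reads

$$\frac\varepsilon2S\;\mathbb E\,\Gamma_{m\mu}(s_1,y)+\sigma\,\mathbb E\big[g(w^\circ\cdot V+y)\zeta_1\big]=\frac{\lambda s_1}S.$$

The second term is bounded, so $\mathbb E\,\Gamma_{m\mu}(s_1,y)=O(1/S)$. Replacing $y$ by $\tau\zeta_3$ changes the expectations of $\Gamma_{m\mu}$ and $\Gamma_\chi$ by $O(1/S)$. Thus $G(s_1,\tau)=O(1/S)$, and so $s_1=s(\tau)+O(1/S)$. By (10),

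$$H(s_1,\tau)=-\tau^{2j}+o(\tau^{2j}).$$

The variable $\zeta_2$ has mean zero and does not enter the margin at $w^\circ$. Therefore

$$-\partial_2J(w^\circ)=\frac\varepsilon2\big[H(s_1,\tau)+KG(s_1,\tau)\big]+O(1/S)=-\frac\varepsilon2\tau^{2j}+o(\tau^{2j}).$$

This is negative for large $z$, and (15) gives $w_2^*<0$. □

A positive multiple of $w$ has the same error as $w$. Theorems 1 and 2 and Lemma 1 therefore give the classification.

**Corollary 1** *A loss is immune to Gaussian $\zeta$ if and only if it is of one of the types (A)–(D), or equivalently satisfies (7). In that case $M$ in Definition 1 can be taken to be a multiple of $I$. A loss is immune to a non-Gaussian $\zeta$ if and only if it is of one of the types (A)–(C).*

In Theorem 2 the label is a uniform sign independent of $V$. By symmetry, a penalized bias term would be zero at the optimum, so including one does not change the result.

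## 4 Comparison of commonly used losses

In this section the noise is Gaussian. All four types are real-analytic, so the losses (1) and (2) are not immune. Nor is the logistic loss: the only nonlinear Lipschitz losses on the list are those of type (D) with $q=1$, whose second derivatives have Gaussian tails.

However, the points reversed in Theorem 2 lie much closer to the boundary than the noise level. We now ask whether distant points can be reversed as well.

### 4.1 The asymmetric squared loss

**Theorem 3** *Let $\ell=\ell_{\rm asy}$ and $\tilde w=\tilde w_M$. Let $t$ and $\rho$ be as in (4), suppose $t>0$, and put $w'=w_{M+\rho\Sigma}$. For every $P$ and every $k>0$,*

$$\Pr\big(w'\cdot V\ge0,\ \ \tilde w\cdot V\le-k\sqrt t\,\big)\le\frac{2u-1}{u\,k^2}.$$

*Proof* Let $F(w)=\mathbb E\,\ell(w\cdot V)+\frac12w^T(M+\rho\Sigma)w$. Let $F_t$ be the same function with $\ell_t$ in place of $\ell$, where $t$ is now held fixed. Then $w'$ minimizes $F$, and by (4), $\tilde w$ minimizes $F_t$.

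Since $2(1-u)\le\ell''\le2u$, we have $(1-u)t\le F_t-F\le ut$. Consequently

$$F(\tilde w)-F(w')\le(2u-1)t.$$

Put $\Delta(x,y)=\ell(x)-\ell(y)-\ell'(y)(x-y)\ge0$. Because $\nabla F(w')=0$,

$$\mathbb E\,\Delta(\tilde w\cdot V,\ w'\cdot V)\le F(\tilde w)-F(w').$$

For $x\le0\le y$ we have

$$\Delta(x,y)=\int_x^y(v-x)\ell''(v)\,dv\ge ux^2,$$

since $\ell''=2u$ on the negative axis. Markov's inequality completes the proof. □

When $\Sigma=\sigma^2I$, the condition $\tilde w\cdot V\le-k\sqrt t$ says that the point lies at least $k\sigma$ on the wrong side of the learned hyperplane. The bound is at most $1/k^2$ for every $u$, including the squared hinge loss. So this protection does not require a penalty on well-classified samples.

Theorem 3 also rules out a complete reversal on noisy test points. Suppose $\widetilde{\operatorname{err}}(\tilde w)\ge0.99$. Then

$$\Pr(\tilde w\cdot V>-2\sqrt t)\le\frac{0.01}{\Phi(-2)}<0.44.$$

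Taking $k=2$ gives $\Pr(w'\cdot V<0)>0.31$, and hence $\widetilde{\operatorname{err}}(w')>0.15$.

### 4.2 The hinge and pinball losses

**Theorem 4** *Let $\ell=\ell_{\rm pin}$ with $\theta\ge0$, and let $\Sigma=\sigma^2I$. For all $\sigma>0$, $\lambda>0$ and $\varepsilon\in(0,1)$, there is a finitely supported distribution on $\mathbb R^2\times\{-1,1\}$ such that*

$$\widetilde{\operatorname{err}}(w_{\lambda'I})\le\varepsilon\quad\text{for every }\lambda'>0,\qquad \widetilde{\operatorname{err}}(\tilde w_{\lambda I})\ge1-\varepsilon.$$

*Proof* Let $\delta=\varepsilon/2$, let $z$ be large, and put $(p_1,p_1')=(3,2)$ and $(p_2,p_2')=(2,1)$. Let $e_1,e_2$ be the unit vectors. The variable $V$ has four *base* atoms: $ze_i$ with mass $\delta p_i/16$ and $-ze_i$ with mass $\delta p_i'/16$, for $i=1,2$. It also has the atom

$$v=z^{3/2}(e_1-e_2)+z^{1/4}(e_1+e_2)$$

with mass $1-\delta$, and the atom $-2(1-\delta)v/\delta$ with mass $\delta/2$. The mass-weighted sum of these last two atoms is zero. As before, $X=YV$ with an independent uniform sign $Y$. Write $s=zw$.

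*Clean training.* First keep only the base atoms. The function $p_i\ell(s_i)+p_i'\ell(-s_i)$ has slope $-1$ on $(-1,1)$ and positive slope on $(1,\infty)$. So the minimizer has

$$s_1=s_2=\min\Big\{1,\frac{\delta z^2}{16\lambda'}\Big\}.$$

At this point $0<w\cdot v\le2z^{-3/4}$. The other two atoms thus lie on the branch $\ell(m)=1-m$, where their gradients cancel. Hence this point is $w_{\lambda'I}$. Its normalized margin at $v$ is

$$\frac{w\cdot v}{\sigma\|w\|}=\frac{\sqrt2\,z^{1/4}}\sigma,$$

independently of $\lambda'$. This gives the first claim for large $z$.

*Noisy training.* Let $\bar w=\bar s/z$ minimize the noisy objective with only the base atoms kept, and put $t=\sigma^2\|\bar w\|^2$. As $z\to\infty$, locally uniform convergence of the convex objectives gives $\bar s\to(1,1)$. Hence $\sqrt t\sim\sqrt2\,\sigma/z$. For this loss,

$$g_t(m)=(1+\theta)\,\Phi\Big(\frac{1-m}{\sqrt t}\Big)-\theta,\qquad 0\le\ell_t''\le\frac{1+\theta}{\sqrt{2\pi t}}=O(z).$$

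So (4), applied to the base atoms, yields $p_ig_t(\bar s_i)-p_i'g_t(-\bar s_i)=O(1/z)$. Since $g_t(-\bar s_i)\to1$,

$$\frac{1-\bar s_i}{\sqrt t}\to x_i:=\Phi^{-1}\Big(\frac{p_i'/p_i+\theta}{1+\theta}\Big),\qquad x_1>x_2.$$

It follows that

$$\bar w\cdot v=z^{1/2}(\bar s_1-\bar s_2)+z^{-3/4}(\bar s_1+\bar s_2)\sim-(x_1-x_2)\,z^{1/2}\sqrt t.$$

In particular, the margins of the last two atoms tend to $0$, while the corner of $\ell$ is at $1$ and $t=O(z^{-2})$. Their contribution to the gradient at $\bar w$ is therefore $O(e^{-c_0z^2})$ for some $c_0>0$. The full objective is $\lambda$-strongly convex, so $\|\tilde w_{\lambda I}-\bar w\|=O(e^{-c_0z^2})$. Thus

$$\frac{\tilde w_{\lambda I}\cdot v}{\sigma\|\tilde w_{\lambda I}\|}\to-\infty,$$

which gives the second claim. □

Theorems 3 and 4 confirm, in a worst-case sense, the advantage over the hinge loss that Pei et al. (2021) sought. They also show that the pinball loss does not share it.

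### 4.3 An immune asymmetric squared loss

The classification shows how to repair (2): move its corner from margin one to margin zero, and average against a Gaussian. The result is

$$\ell^*(m)=(1+m^2)\big[u\Phi(-m)+(1-u)\Phi(m)\big]-(2u-1)\,m\varphi(m),$$

which is of type (D) with $q=2$. Its second derivative is $2[u\Phi(-m)+(1-u)\Phi(m)]$, so it has the same curvature bounds as (2). By Corollary 1, the squared loss and $\ell^*$ with $\frac12<u<1$ are the only losses immune to Gaussian noise whose curvature is bounded above and away from zero.

Immunity also allows the noise to be removed.

**Corollary 2** *Let $\Sigma=\sigma^2I$, let $\ell$ be one of (A)–(D), and suppose $w=w_{\lambda I}\ne0$. For (A)–(C), $w$ is the unique minimizer of $\tilde R$ on the sphere of radius $\|w\|$, whatever $\sigma$ is. For (D), if $\sigma\|w\|<1$, then a positive multiple of $w$ is the unique minimizer of $\tilde R$ on the sphere of radius $\|w\|/\sqrt{1-\sigma^2\|w\|^2}$.*

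*Proof* By (3), $w$ is the unique minimizer of $R$ on the sphere of radius $\|w\|$. On the sphere of radius $r$, (5) shows that $\tilde R(x)$ is an increasing affine function of $R\big(a(\sigma^2r^2)x\big)$. Choose $r$ with $r\,a(\sigma^2r^2)=\|w\|$. □

## 5 Conclusion

We have determined the convex losses for which feature noise acts on a linear classifier exactly as a penalty. Under Gaussian noise there are four types, and under the other white noise laws considered here there are three. For every remaining loss, noise can reverse almost all predictions on clean test points. The asymmetric squared loss is among the remaining losses, but under Gaussian noise it limits the damage to a neighborhood of the boundary, and a simple modification makes it immune.

The results have limitations. They concern risks averaged over the noise, so they say nothing about variability under resampling. The counterexamples are worst-case distributions and use no manifold term. Nonlinear kernels, nonconvex losses, and changes of the neighborhood graph caused by the noise are not covered.
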